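\documentclass[10pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}

\begin{document}

\title{\LARGE \bf Prescribed-time convergence under saturation: A short proof for a Sontag-type controller}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Garg, Arabi and Panagou on steering a single-input control-affine system to a set $S$ with a saturated, time-varying version of Sontag's feedback. The theorem says that, from a specified set of initial states, the trajectory enters an explicit set $D_M$ in finite time and reaches $S$ at most a prescribed time later. It assumes growth bounds on a control Lyapunov function and its Lie derivatives in a neighborhood $D$ of $S$. It also needs the trajectory to exist and stay in $D$; the original proof uses this tacitly, and we show that it cannot be omitted. Our proof observes that, in the relevant region, a saturated input is the admissible input that decreases the Lyapunov function fastest. Only linear differential inequalities then remain to be integrated. Under the same assumptions, the argument covers a larger set of initial states, which does not depend on the tuning parameter of the controller. Finally, we give an example in which this set is exact.
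\end{abstract}

\section{Introduction}

A control task with a deadline calls for large inputs, while a real actuator supplies only bounded ones. Each requirement has a well-developed theory of its own. For input constraints, the starting point is Sontag's formula \cite{sontag}, which turns a control Lyapunov function (CLF) $V$ into an explicit feedback. The authors of \cite{linsontag} give a bounded counterpart. Under the constraint $|u|\leq u_M$, the least possible value of $\dot V$ is $L_fV-u_M|L_gV|$, and sublevel sets of $V$ on which this quantity is negative away from the target are standard estimates of the region of attraction \cite{elfarra,leyva}. For linear systems, invariant ellipsoids under saturated and bang-bang feedback are studied in \cite{hulin,hulinshamash}. A deadline, in turn, can be met by a gain that blows up at the terminal time \cite{song}, or by stretching a finite time interval to an infinite one \cite{kan}.

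Garg, Arabi and Panagou \cite{gap} treat the two requirements together. Their controller clips a Sontag-type feedback until the state enters a sublevel set $D_M$ of $V$, and then applies a gain that blows up after a prescribed time $T$. Their main result \cite[Theorem 3]{gap} assumes growth bounds on $V$, $L_fV$ and $L_gV$ in a neighborhood $D$ of the target set $S$. It asserts that from every $x_0\in\bar D\cap D$, for an explicit set $\bar D$, the target is reached by the time $T+T_0(x_0)+T_1$. Here $T_0(x_0)$ is the time taken to reach the set $D_0$ where the input is not clipped, and $T_1$ is the further time taken to reach $D_M$. Later work on deadlines with bounded inputs uses other controllers, based on quadratic programs \cite{gapqp}, time-scale mappings for systems in normal form \cite{shakouri}, shrinking tubes \cite{tubes}, or linear time-varying feedback \cite{xiezhou}. We know of no proof of the theorem other than the original one.

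That proof treats three regions in turn. Outside $D_0$, it distinguishes two cases by the sign of $L_fV$, derives a fractional-power differential inequality in each, and invokes a finite-time stability lemma from \cite{shenxia}. It then passes from $D_0$ to $D_M$ using extremal values on the boundary of $D_0$. Inside $D_M$, it analyzes an auxiliary system in stretched time.

In this paper, we prove the theorem from one observation: wherever $|L_fV|\leq u_M|L_gV|$, the feedback can saturate only in the direction that decreases $V$. A saturated input therefore attains the least possible value of $\dot V$, and $V$ decays exponentially whether or not the input is clipped. In contrast to \cite{gap}, we need no cases for the sign of $L_fV$, no finite-time stability theory, no information about the boundary of $D_0$, and no auxiliary system. We also obtain a larger set of initial states and a bound on $T_0(x_0)+T_1$ that is uniform over $\bar D\cap D$. The ingredients are the classical ones cited above; our contribution is to see that they suffice for this controller.

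One hypothesis has to be made explicit. The proof in \cite{gap} applies the bounds assumed on $D$ along the whole trajectory, so it takes for granted that the trajectory exists and stays in $D$. We state this as Assumption~\ref{as:traj}, give a sufficient condition for it, and show that the theorem is false without it.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} recalls the controller and proves the theorem. Section~\ref{sec:ex} gives two examples that mark its limits, and Section~\ref{sec:concl} concludes.

\section{Mathematical Preliminaries}\label{sec:prelim}

Throughout, $S\subset\mathbb R^n$ is a nonempty closed set, $\|x\|_S$ is the distance from $x$ to $S$, and $L_fV=\frac{\partial V}{\partial x}f$. Trajectories are locally absolutely continuous, and relations involving time derivatives hold almost everywhere. For locally integrable $p$, we have
\begin{align}\label{eq:gron}
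\dot v\leq -p(t)v\ \implies\ v(t)\leq v(t_0)\,e^{-\int_{t_0}^t p},\quad t\geq t_0,
\end{align}
because $v(t)e^{\int_{t_0}^t p}$ is nonincreasing.

\begin{Definition}
A trajectory \emph{reaches $S$ by time} $\bar T$ if $\|x(t)\|_S\to0$ as $t\uparrow\bar T$, and $x(t)\in S$ for every $t\geq\bar T$ at which it is defined.
\end{Definition}

Fix $T>0$. As in \cite{gap}, the gain of the controller comes from a continuously differentiable bijection $\theta:[0,\infty)\to[0,T)$ with $\theta'>0$. Put $\eta(\tau)=\theta'(\theta^{-1}(\tau))$ for $0\leq\tau<T$. The convergence proof uses only that $\eta>0$ and
\begin{align}\label{eq:div}
\int_0^\tau\frac{d\sigma}{\eta(\sigma)}=\theta^{-1}(\tau)\to\infty\quad\text{as }\tau\uparrow T.
\end{align}
The particular choice made in \cite{gap} is
\begin{align}\label{eq:theta}
\theta(s)=T(1-e^{-s/T}),\qquad \eta(\tau)=1-\tau/T.
\end{align}
The gain after the deadline is left unspecified in \cite{gap}. We set $\eta(\tau)=1$ for $\tau\geq T$; any positive value would do.

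\section{Prescribed-time Control Analysis}\label{sec:main}

Let $f,g:\mathbb R^n\to\mathbb R^n$ be continuous, and consider
\begin{align}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x(0)=x_0,\quad u\in\mathbb R.
\end{align}
For a continuously differentiable $V:\mathbb R^n\to\mathbb R$, write
\begin{align*}
a=L_fV,\quad b=L_gV,\quad W=\sqrt{a^2+b^4},\quad r=\|x\|_S,
\end{align*}
so that $\dot V=a+bu$. The following bounds are those of \cite[Assumptions 2 and 3]{gap}.

\begin{Assumption}\label{as:clf}
There are an open set $D\supset S$ and positive constants $l$, $k_1\leq k_2$ and $c_1\leq c_2$ such that, on $D$,
\begin{align*}
|a|\leq lr^2,\quad k_1r\leq|b|\leq k_2r,\quad c_1r^2\leq V\leq c_2r^2.
\end{align*}
\end{Assumption}

We now recall the controller of \cite{gap}. Fix an input bound $u_M>0$ and a tuning parameter $\mu>0$. For $y>0$, let
\begin{align}\label{eq:ubar}
\bar u(y,x)=-\frac{a+\mu W/y}{b}
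\end{align}
if $b\neq0$, and $\bar u(y,x)=0$ if $b=0$. Define the constants
\begin{align*}
k=\frac{l(1+\mu)}{k_1}+\mu k_2,\qquad r_M=\frac{u_M}{k},\qquad q=\frac{\mu k_1^2}{l}.
\end{align*}
In this notation, the three sets used in \cite{gap} are
\begin{align*}
D_0&=\{x\mid |\bar u(1,x)|\leq u_M\},\\
D_M&=\{x\mid V(x)\leq c_1r_M^2\},\\
\bar D&=\{x\mid \|x\|_S\leq (c_1/c_2)\,q\,r_M\}.
\end{align*}
Let $T_M\in[0,\infty]$ be the first time at which $x(t)\in D_M$. The control input is
\begin{align}\label{eq:u}
u=\begin{cases}
\bar u(\eta(t-T_M),x), & x\in D_M,\\
\bar u(1,x), & x\in D_0\setminus D_M,\\
u_M\operatorname{sgn}\bar u(1,x), & \text{otherwise}.
\end{cases}
\end{align}
We call the input \emph{saturated} in the last case. Since $W\leq|a|+b^2$, Assumption~\ref{as:clf} gives
\begin{align}\label{eq:size}
|\bar u(y,x)|\leq kr/y,\qquad x\in D,\quad 0<y\leq1,
\end{align}
and in particular $D_M\cap D\subset D_0$.

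\begin{Assumption}\label{as:traj}
The trajectory of \eqref{eq:sys}, \eqref{eq:u} under consideration is defined at least on $[0,T_M+T)$ and takes its values in $D$.
\end{Assumption}

\begin{Remark}
This is the hypothesis used tacitly in the proofs of \cite[Theorems 1 and 2]{gap}. It does not presuppose that $T_M$ is finite. Lemma~\ref{lem:input} gives a sufficient condition for it, and Example~\ref{ex:dom} shows that it cannot be dropped.
\end{Remark}

The proof rests on the following lemma. Let
\begin{align*}
R=k_1u_M/l.
\end{align*}

\begin{Lemma}\label{lem:key}
Let Assumption~\ref{as:clf} hold, and let $x\in D$ satisfy $r\leq R$. If $u=\bar u(y,x)$, then
\begin{align}\label{eq:unsat}
\dot V=-\mu W/y\leq-lqr^2/y.
\end{align}
If $u$ is saturated, then
\begin{align}\label{eq:sat}
\dot V=a-u_M|b|\leq-lr(R-r).
\end{align}
\end{Lemma}

\begin{proof}
If $b=0$, then $r=a=0$ and all terms vanish, so let $b\neq0$. Then \eqref{eq:unsat} follows from \eqref{eq:ubar} and $W\geq b^2\geq k_1^2r^2$. For \eqref{eq:sat}, note that
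\begin{align}\label{eq:chain}
|a|\leq lr^2\leq lrR\leq u_M|b|.
\end{align}
Hence $b\,\bar u(1,x)=-a-\mu W\leq u_M|b|$. Saturation implies $|b\,\bar u(1,x)|>u_M|b|$, so $b\,\bar u(1,x)$ must be negative. Thus $bu=-u_M|b|$, and \eqref{eq:chain} gives \eqref{eq:sat}.
\end{proof}

We first prove convergence from the set
\begin{align*}
\Omega=\{x\in D\mid V(x)<c_1R^2\},
\end{align*}
which does not depend on $\mu$, and then check that it contains $\bar D\cap D$. For $x_0\in D$, put $r_0=\sqrt{V(x_0)/c_1}$, so that $x_0\in\Omega$ if and only if $r_0<R$.

\begin{Theorem}\label{th:omega}
Let Assumptions~\ref{as:clf} and \ref{as:traj} hold, and let $x_0\in\Omega$. Then $T_M$ is finite, and the trajectory reaches $S$ by time $T_M+T$. If $x_0\in D_M$, then $T_M=0$; otherwise
\begin{align}\label{eq:TM}
T_M\leq\frac{2}{\kappa}\ln\frac{r_0}{r_M},\qquad
\kappa=\frac{l}{c_2}\min\Big\{q,\ \frac{R}{r_0}-1\Big\}.
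\end{align}
\end{Theorem}

\begin{proof}
While $V<c_1R^2$, we have $r<R$, and so $\dot V\leq0$ by Lemma~\ref{lem:key}. Since $V$ starts below this level, it never attains it and is nonincreasing. Hence $r\leq r_0$ at all times, and the trajectory stays in $D_M$ once it has entered.

For $t<T_M$, we have $r(R-r)\geq(R/r_0-1)r^2$ and $r^2\geq V/c_2$, so both cases of Lemma~\ref{lem:key} give $\dot V\leq-\kappa V$. By \eqref{eq:gron},
\begin{align*}
c_1r_M^2<V(x(t))\leq c_1r_0^2e^{-\kappa t},\qquad t<T_M,
\end{align*}
which proves \eqref{eq:TM}.

For $t=T_M+\tau$ with $0\leq\tau<T$, \eqref{eq:unsat} gives $\dot V\leq-\lambda V/\eta(\tau)$, where $\lambda=lq/c_2$. By \eqref{eq:gron} and \eqref{eq:div},
\begin{align}\label{eq:final}
c_1r^2\leq V\leq c_1r_M^2e^{-\lambda\theta^{-1}(\tau)}\to0\quad\text{as }\tau\uparrow T.
\end{align}
Being nonincreasing, $V$ is zero from time $T_M+T$ on, and so is $r$.
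\end{proof}

The main theorem of \cite{gap} is a special case. As in \cite{gap}, let $T_0(x_0)$ be the time needed to reach $D_0$, which is zero for $x_0\in D_0$, and let $T_0(x_0)+T_1=T_M$ be the time of entry into $D_M$.

\begin{Theorem}\label{th:main}
Let Assumptions~\ref{as:clf} and \ref{as:traj} hold, and let $x_0\in\bar D\cap D$. Then the trajectory reaches $S$ by the finite time $T+T_0(x_0)+T_1$. Moreover,
\begin{align}\label{eq:unif}
T_0(x_0)+T_1\leq\frac{2c_2q}{l}\ln\max\{1,q\}.
\end{align}
\end{Theorem}

\begin{proof}
The definitions of $\bar D$ and $k$ give
\begin{align*}
r_0&\leq\sqrt{c_2/c_1}\,\|x_0\|_S\leq q\,r_M,\\
R&=(k_1k/l)\,r_M\geq(1+q)\,r_M.
\end{align*}
So $r_0<R$ and Theorem~\ref{th:omega} applies. As $D_M\cap D\subset D_0$, we have $T_0(x_0)\leq T_M<\infty$, and the first claim follows. If $x_0\in D_M$, then \eqref{eq:unif} is trivial. Otherwise $1<r_0/r_M\leq q$ and $R/r_0-1\geq1/q$, so $\kappa\geq l/(c_2q)$ and \eqref{eq:TM} gives \eqref{eq:unif}.
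\end{proof}

\begin{Remark}
The identity in \eqref{eq:unsat} is Sontag's computation \cite{sontag}. The estimate \eqref{eq:final} is the usual argument with a blow-up gain \cite{song}, and appears in stretched time in \cite{gap}, as does \eqref{eq:size}. The saving comes from \eqref{eq:sat}, which lets one linear inequality cover the whole interval $[0,T_M)$. In particular, the input may go in and out of saturation any number of times, whereas the proof of \cite[Theorem 2]{gap} proceeds as though $D_0$ were forward invariant.
\end{Remark}

\begin{Remark}
The decay estimates used in \cite{gap} also follow from Lemma~\ref{lem:key}. Let $\gamma=\mu k_1^2u_M/(k\sqrt{c_2})$. Since $k\geq\mu k_1$, we have $u_M|b|\geq\gamma\sqrt V$, so \eqref{eq:sat} gives $\dot V\leq a-\gamma\sqrt V$. Together with $a\leq lV/c_1$, this contains both fractional-power inequalities in the proof of \cite[Theorem 2]{gap}. The exponential rate $m_2=\lambda/2$ used there is that of \eqref{eq:unsat}. That proof also displays a bound on $T_1$ with $\log m_2$ as its denominator. This bound appears to be misprinted and is not part of the statement of the theorem; \eqref{eq:unif} takes its place.
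\end{Remark}

The proof of the theorem is now complete, and it has not used the standing condition $T>2c_2/(\mu k_1^2)$ of \cite{gap}. That condition keeps the input admissible inside $D_M$. For completeness, we recover this fact, which is \cite[Lemma 3]{gap}, and give a criterion for Assumption~\ref{as:traj}.

\begin{Lemma}\label{lem:input}
Let Assumption~\ref{as:clf} hold, let $x_0\in\Omega$, let $\theta$ be given by \eqref{eq:theta}, and let $T>2c_2/(\mu k_1^2)$.
\begin{itemize}
\item[(i)] Under Assumption~\ref{as:traj}, the input $u(t)$ is continuous and $|u(t)|\leq u_M$ at all times.
\item[(ii)] If $K=\{x\in D\mid V(x)\leq V(x_0)\}$ is compact, then a trajectory from $x_0$ exists, and every maximal one is defined on $[0,\infty)$ and stays in $K$. It therefore satisfies Assumption~\ref{as:traj}.
\end{itemize}
\end{Lemma}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

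The set $K$ is compact, for instance, if $S$ is compact and $D$ contains $\{x\mid\|x\|_S\leq r_0\}$.

\section{Examples}\label{sec:ex}

The first example shows that the level $c_1R^2$ defining $\Omega$ cannot be raised in general.

\begin{Example}
Take $\dot x=lx+k_1u$ on $D=\mathbb R$, with $S=\{0\}$ and $V=x^2/2$. Then $a=lx^2$ and $b=k_1x$, so Assumption~\ref{as:clf} holds with $k_2=k_1$ and $c_1=c_2=1/2$. Here $\Omega=(-R,R)$. If $x_0\geq R$ and $|u|\leq u_M$, then $\frac{d}{dt}(x-R)\geq l(x-R)$, so $x(t)\geq R$ for all $t$. The case $x_0\leq-R$ is symmetric. Thus $\Omega$ is exactly the set of states that some admissible input steers to $S$. By comparison, $\bar D$ has radius $(\mu k_1/k)R$, which is less than $R$ and tends to zero with $\mu$.
\end{Example}

The second example shows that $x_0\in D$ cannot replace Assumption~\ref{as:traj}, even if $S$ is compact and $D$ is connected.

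\begin{Example}\label{ex:dom}
Let $S$ be the closed unit disc in $\mathbb R^2$, and let $V=r^2/2$, $z=(2,0)$, $f=0$ and
\begin{align*}
g(x)=\min\{1,\|x-z\|\}\,\frac{x}{\max\{1,\|x\|\}}.
\end{align*}
Then $a=0$ and $b=r\min\{1,\|x-z\|\}$. In particular, the CLF condition $\inf_u(a+bu)\leq0$ of \cite{gap} holds everywhere. Assumption~\ref{as:clf} holds on $D=\{x\mid\|x-z\|>1/2\}$ with $k_1=1/2$, $k_2=1$, $c_1=c_2=1/2$ and $l=1/40$. Choose $\mu=1$, $u_M=1/2$ and any $T$. Then $k=11/10$ and
\begin{align*}
D_M=\{r\leq5/11\},\qquad \bar D=\{r\leq50/11\},
\end{align*}
so $x_0=(3,0)$ lies in $\bar D\cap D$. Before time $T_M$, the input is bounded and the trajectory moves along the horizontal axis. Since $g$ is Lipschitz and $g(z)=0$, the trajectory cannot arrive at $z$ in finite time. It therefore never reaches $D_M$ or $S$.
\end{Example}

\section{Conclusions}\label{sec:concl}

We proved the main theorem of \cite{gap} from a sign observation and linear differential inequalities. The hypotheses are the original growth bounds, together with the previously tacit requirement that the trajectory exist and stay where those bounds hold. Under these hypotheses, the proof also gives a larger set of initial states, exact for unstable scalar linear systems, and a bound on the time to reach $D_M$ that is uniform over the original set. The sign observation uses that the input is scalar, and we have not treated systems with several inputs.

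\appendices

\section{Proof of Lemma \ref{lem:input}}

\begin{proof}
(i) Before $T_M$, we have $|u|\leq u_M$ by \eqref{eq:u}. For the choice \eqref{eq:theta}, $\theta^{-1}(\tau)=-T\ln\eta(\tau)$, so \eqref{eq:final} gives $r\leq r_M\eta^{\lambda T/2}$. The condition on $T$ says that $\lambda T>2$. Hence \eqref{eq:size} gives
\begin{align*}
|u(T_M+\tau)|\leq u_M\,\eta(\tau)^{\lambda T/2-1}\leq u_M,\qquad 0\leq\tau<T,
\end{align*}
and $u\to0$ as $\tau\uparrow T$. From time $T_M+T$ on, $x\in S$ and $u=0$.

The function $\bar u$ is continuous on $(0,1]\times D$: off $S$ because $b\neq0$, and on $S$ by \eqref{eq:size}. Before $T_M$, the input is $\bar u(1,x)$ clipped to $[-u_M,u_M]$, which is also continuous. There is no jump at $T_M$, because $\eta(0)=1$ and $x(T_M)\in D_0$. There is none at $T_M+T$, because $u\to0$.

(ii) The proofs that $V$ is nonincreasing and that $|u|\leq u_M$ apply on any interval $[0,\omega)$ on which the trajectory exists and lies in $D$. On such an interval, the trajectory therefore stays in the compact set $K\subset D$ and has bounded velocity. Consequently it cannot leave $D$, and it has a limit in $K$ at any finite end time $\omega$.

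It remains to start a trajectory from $x_0$ and to continue it from such a limit. If the point is outside the closed set $D_M$, apply Peano's existence theorem with the clipped feedback; the solution stays outside $D_M$ for a short time. If the point is in $D_M$, apply the same theorem with the feedback $\bar u(\eta(t-T_M),x)$, which is continuous on a short forward time interval. This solution has $\dot V=-\mu W/\eta\leq0$ and so stays in $D_M$. In both cases it solves \eqref{eq:sys}, \eqref{eq:u}. Hence trajectories exist, and no maximal one has a finite end time.
\end{proof}

\end{document}
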